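# Adaptive Optimal Control with Unknown Convex Costs Using Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an unknown linear system with $n$ states, driven by standard Gaussian noise, for which a stabilizing gain is known. The one-step cost is an unknown convex function that lies between two quadratics and is observed only along the trajectory. The optimal controller is then nonlinear in general, and the Q-functions have no known form. We prove that a damped policy iteration with polynomial basis functions finds, with high probability and from one trajectory, a stabilizing controller whose average cost is within a factor $1+\epsilon$ of the optimum over *all* causal controllers. For fixed $\epsilon$ and fixed quadratic bounds on the cost, the data and computation needed are polynomial in the dimensions and in the stability constant of the initial gain. The exponent of $n$ is $O(\epsilon^{-1}\log\epsilon^{-1})$ as $\epsilon\to0$. For small $\epsilon$ and large $n$, every learning method needs an exponent of order at least $\epsilon^{-1}/\log\epsilon^{-1}$.

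## 1 Introduction

A known stabilizing controller is a natural starting point for learning a better one. Bradtke, Ydstie, and Barto [4] showed that, for the Linear Quadratic Regulator (LQR), policy iteration on estimated Q-functions leads from such a controller to the optimal one. Krauth, Tu, and Recht [9] later gave finite-sample bounds for noisy LQR. Both analyses need the Q-function to lie in the span of the basis functions, and [4] closes by asking what happens when its form is unknown. This difficulty arises even for a linear system once the cost is not quadratic.

For convex costs, Agarwal et al. [1] and Plevrakis and Hazan [12] give efficient adaptive methods, and the latter cover unknown systems with only the incurred cost observed. These methods compete with the best *linear* controller, which can lose a fixed fraction of the optimal cost. The standard bounds for reaching the true optimum are exponential in the dimension (Chow and Tsitsiklis [5], Lan [10]) or in the horizon (Shapiro and Nemirovski [13]). Nested simulation, as in Zhang and Jaillet [18], can compute individual decisions more cheaply, but it needs a simulator and gradients of the cost. Skaf and Boyd [14] and Bertsimas, Iancu, and Parrilo [2] optimize over nonlinear functions of past disturbances when the model is known. We use their type of controller.

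In this paper we show that the polynomial degree needed for a given relative accuracy does not depend on the system or on its dimension. We then give an adaptive algorithm that finds such a controller, and a lower bound that matches its exponent up to logarithmic factors. To our knowledge these are the first polynomial-in-dimension guarantees for learning a nearly optimal controller, rather than a nearly best linear one, for this class of costs. The smoothing argument adapts an idea from learning theory (see Klivans, O'Donnell, and Servedio [8]). The new observation is that smoothing is compatible with both the system equation and the convexity of the cost.

## 2 Problem Statement

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The system is

$$x_{t+1}=Ax_t+Bu_t+w_t=Mz_t+w_t,\tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=[x_t,u_t]$ is their column concatenation, and $M=[A\ B]$. The $w_t$ are independent $\mathcal N(0,I)$. Any known nonsingular noise covariance reduces to this case by a change of coordinates.

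A stabilizing gain $U_0$ is given. Put $\Lambda x=[x,U_0x]$ and $A_0=A+BU_0$, and let $\tau\ge2$ satisfy

$$\|M\|\le\tau,\qquad\|\Lambda\|\le\tau,\qquad\sum_{j\ge0}\|A_0^j\|\le\tau^2.\tag{2}$$

The one-step cost is $c_t=c(z_t)$, where $c$ is convex and, for some $\kappa\ge1$,

$$\kappa^{-1}|z|^2\le c(z)\le\kappa\,(n+|z|^2).\tag{3}$$

No smoothness is assumed.

A *policy* $\pi$ chooses $u_t$, possibly at random, from the states observed so far and the earlier controls. Its cost from $x_0=0$, and the optimal cost, are

$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c_t,\qquad J^*=\inf_\pi J(\pi).$$

We call $\pi$ *stabilizing* if $\sup_t\|z_t\|_q<\infty$ for every finite $q$. Since $\mathbb E|x_t|^2\ge n$ for $t\ge1$, and $\|z_t\|_2\le\tau^3\sqrt n$ under $U_0$,

$$n/\kappa\le J^*\le2\kappa\tau^6n.\tag{4}$$

The learner knows $U_0$, $\kappa$ and $\tau$, and observes $x_t$ and $c_t$. It must find a policy with cost close to $J^*$ without knowing $A$, $B$ or $c$.

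Linear policies do not suffice. Take $A=B=0$, $m=n$, and $c=|x|^2+|u-x|^2+\sum_i|u_i|$. The optimal policy soft-thresholds each coordinate. By strong convexity, every linear policy loses at least a fixed amount in each coordinate.

Two elementary bounds are used throughout. First, write $u_t=U_0x_t+v_t$. Solving (1) and using (2) gives, for $q\ge1$,

$$\sup_t\|z_t\|_q\le2\tau^4\Big(\|x_0\|_q+\sup_t\|v_t\|_q+\sup_t\|w_t\|_q\Big).\tag{5}$$

This also holds with every supremum replaced by a sum over $t$. By linearity, both forms apply to the difference of two trajectories.

Second, let $g$ be a subgradient of $c$ at $z$. Moving a distance $d=\sqrt n+|z|$ along $g$ and using (3) gives $d|g|\le5\kappa d^2$. Hence

$$c(z)-c(y)\le5\kappa\,(\sqrt n+|z|)\,|z-y|.\tag{6}$$

## 3 Polynomial Controllers

Let $s_t=[w_{t-1},\dots,w_{t-L}]$. Let $\phi(s)$ be the vector of normalized Hermite polynomials of degree at most $k$ in these $nL$ variables. It has $p=\binom{nL+k}{k}$ entries, and $\mathbb E\,\phi(s_t)\phi(s_t)'=I$. An $m\times p$ matrix $\Theta$ defines the controller

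$$u_t=U_0x_t+\Theta\phi(s_t),\tag{7}$$

with the second term omitted for $t<L$. Its cost $J(\Theta)$ is the expected cost of its stationary trajectory. That trajectory is affine in $\Theta$, so $J(\Theta)$ is convex.

Put $\nu=5\kappa^2$. If it is known that $c(\lambda z)\le\lambda^2c(z)$ for all $\lambda\ge1$, as for sums of norms and squared norms, one may take $\nu=3$ instead.

**Theorem 1: (The degree does not depend on the system).** *Suppose that (2) holds and that $c$ is convex and satisfies (3). For $0<\epsilon\le1$ let*

$$k=\Big\lceil\frac{4\nu}{\epsilon}\log\frac{80\kappa^2}{\epsilon}\Big\rceil,\qquad L=\Big\lceil\Big(\frac{160\kappa^2\tau^4}{\epsilon}\Big)^2\Big\rceil,\qquad R=3\kappa\tau^4\sqrt n.\tag{8}$$

*Then some $\Theta$ with $|\Theta|\le R$ has $J(\Theta)\le(1+\epsilon)J^*$.*

**Proof:** Let $\omega=(\omega_1,\omega_2,\dots)$ be independent $\mathcal N(0,I_n)$ vectors, where $\omega_i$ represents the noise $i$ steps ago. For a function $f(\omega)$ write $f^-=f(\omega_2,\omega_3,\dots)$. Call a square integrable $f=[f^x,f^u]$ *feasible* if

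$$f^x=Mf^-+\omega_1.\tag{9}$$

We start from the following lemma. All lemmas are proved in the appendices.

**Lemma 1.** *There is a feasible $f$ with $\mathbb E\,c(f)\le J^*$.*

Fix this $f$ and put $r=\sqrt{\kappa J^*}$. By (3) and (4), $\|f\|_2\le r$ and $\sqrt n\le r$.

Expand $f=\sum_{j\ge0}f_j$ into its orthogonal Hermite components of degree $j$. The map $f\mapsto f^-$ preserves degree, and $\omega_1$ has degree one. So (9) splits into one equation for each degree, and all except the equation of degree one are homogeneous. Consequently, *multiplying the components by any bounded sequence of numbers preserves feasibility, provided $f_1$ is left unchanged.*

Let $\eta=\epsilon/(2\nu)$ and $\rho=1/(1+\eta)$, and define

$$F=\sum_{j\ge0}\rho^{\,j-1}f_j,\qquad G=\sum_{j\le k}\rho^{\,j-1}f_j.$$

Both are feasible and have $L^2$ norm at most $2r$, and $\|F-G\|_2\le\rho^kr$. Mehler's formula [3] states that

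$$\sum_j\rho^jf_j(\omega)=\mathbb E\Big[f\big(\rho\omega+\sqrt{1-\rho^2}\,\tilde\omega\big)\,\Big|\,\omega\Big],$$

where $\tilde\omega$ is an independent copy of $\omega$. The argument of $f$ on the right has the same law as $\omega$. Jensen's inequality therefore gives $\mathbb E\,c(F)\le\mathbb E\,c((1+\eta)f)$.

By convexity, $c((1+\eta)f)\le(1-\eta)c(f)+\eta c(2f)$. By (3), $\mathbb E\,c(2f)\le\kappa(n+4r^2)\le5\kappa^2J^*$. In the case $\nu=3$ we use $(1+\eta)^2\le1+3\eta$ instead. Either way,

$$\mathbb E\,c(F)\le(1+\nu\eta)J^*=(1+\epsilon/2)J^*.\tag{10}$$

It remains to limit the memory. Let $E_l$ denote conditional expectation given $\omega_1,\dots,\omega_l$, with $E_0=\mathbb E$. The increments $(E_l-E_{l-1})G$ are orthogonal. Hence there is an $l\in\{1,\dots,L\}$ for which $\xi=(E_l-E_{l-1})G$ has $\|\xi\|_2\le2r/\sqrt L$.

The function $Y=E_lG$ is a polynomial of degree at most $k$ in $\omega_1,\dots,\omega_l$. Define $\Theta$ by

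$$\Theta\phi=Y^u-U_0Y^x.$$

Since $\|[-U_0\ I]\|=\|\Lambda\|\le\tau$, we have $|\Theta|\le2\tau r\le R$ by (4). Apply $E_l$ to equation (9) for $G$, and use $E_l(G^-)=(E_{l-1}G)^-$. This gives

$$Y^x=(A_0Y^x+B\Theta\phi-M\xi)^-+\omega_1.$$

The stationary trajectory $Z$ of controller (7) satisfies the same equation without $\xi$, and $Z-Y=\Lambda(Z^x-Y^x)$. By (2), $\|Z-Y\|_2\le\tau^4\|\xi\|_2$. Using $\rho^k\le e^{-\eta k/2}$ and (8), we get

$$\|Z-E_lF\|_2\le\Big(\frac{2\tau^4}{\sqrt L}+\rho^k\Big)r\le\frac{\epsilon\,r}{40\kappa^2}.$$

In particular $\|Z\|_2\le3r$. Finally, (6), Jensen's inequality and (10) give

$$J(\Theta)=\mathbb E\,c(Z)\le\mathbb E\,c(E_lF)+5\kappa\cdot4r\cdot\frac{\epsilon\,r}{40\kappa^2}\le(1+\epsilon)J^*.\qquad\blacksquare$$

## 4 Estimation of Q-functions and Policy Improvement

Suppose that $v_t=\Theta\phi(s_t)+e_t$ is applied during an estimation interval $I$ of $N$ steps, where $e_t\sim\mathcal N(0,\sigma^2I)$ is an independent exploration signal. The Q-function at time $t$ is the expectation, given $(x_t,s_t,v_t)$, of the remaining cost

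$$q_t=\sum_{t'\in I,\ t'\ge t}c_{t'}.$$

In general it is not a polynomial. We approximate only its dependence on the action, by

$$\hat Q(s,v)=(v-\Theta\phi(s))'\,\Gamma\phi(s)+\frac1{2\alpha}|v-\Theta\phi(s)|^2.$$

The curvature $1/\alpha$ is fixed and damps the update. Minimizing $\hat Q$ over $v$ gives $v=(\Theta-\alpha\Gamma)\phi(s)$, so the improved controller is again of the form (7).

The entries of $e_t\phi(s_t)'$ are orthogonal with variance $\sigma^2$. The least squares coefficients $\Gamma$ are therefore correlations, which we estimate by

$$\hat\Gamma=\frac1{N\sigma^2}\sum_{t\in I}q_t\,e_t\hat\phi_t'.\tag{11}$$

This is Williams' estimator [17] for the compatible approximation of Sutton et al. [15]. The resulting improvement step is a natural gradient step in the sense of Kakade [7].

In (11), $\hat\phi_t$ stands in for $\phi(s_t)$, because the noise is not measured. Given an estimate $\hat M$ of $M$, we set

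$$\hat w_t=x_{t+1}-\hat Mz_t,\qquad\hat s_t=[\hat w_{t-1},\dots,\hat w_{t-L}],\qquad\hat\phi_t=\Pi_b\,\phi(\hat s_t),\tag{12}$$

where $\Pi_b$ is projection onto the ball of radius $b$. The estimate $\hat M$ is used only to form these signals. The cost function is never identified.

## 5 Adaptive Policy Iteration for Convex Costs

Figure 1 gives the algorithm. The remaining constants are tied to the estimation interval $N$:

$$\sigma=N^{-1},\qquad b=N^3,\qquad\alpha=N^{-5},\qquad K=N^6,\qquad T_0=N^{18}.$$

We have not tried to optimize these powers.

> 1. For $t=0,\dots,T_0$, apply $U_0x_t$ plus an independent $\mathcal N(0,I)$ signal. Obtain $\hat M$ by least squares regression of $x_{t+1}$ on $z_t$ over $1\le t\le T_0$.
> 2. Restart the clock, but not the system. Apply $u_t=U_0x_t$ for $L$ steps. Set $\Theta_1=0$.
> 3. For $i=1,\dots,K$:
>    - Apply $u_t=U_0x_t+\Theta_i\hat\phi_t+e_t$ for $N$ steps.
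>    - Compute $\hat\Gamma_i$ from (11).
>    - Set $\Theta_{i+1}=\Pi_R(\Theta_i-\alpha\hat\Gamma_i)$.
> 4. Put $\bar\Theta=K^{-1}\sum_{i=1}^K\Theta_i$. Return the policy $\hat\pi$ given by $u_t=U_0x_t+\bar\Theta\hat\phi_t$, with the second term omitted for $t<L$.

**Figure 1:** Policy iteration with polynomial basis functions.

**Theorem 2: (Near-optimality of adaptive policy iteration).** *There is an absolute constant $C$ with the following property. Suppose that (2) holds, that $c$ is convex and satisfies (3), and that $|x_0|\le2\tau^2\sqrt n$. Let $\epsilon,\delta\in(0,1)$, take $k,L,R$ from (8), and let $N\ge(pm\kappa\tau/(\epsilon\delta))^C$ be an integer. Then every controller generated by the algorithm is stabilizing, and with probability at least $1-\delta$,*

$$J(\hat\pi)\le(1+2\epsilon)J^*.$$

*For the smallest such $N$, the numbers of time steps and arithmetic operations are at most*

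$$(m/\delta)^{O(1)}\,(n\kappa\tau/\epsilon)^{O(k)},\qquad k=O\big(\nu\epsilon^{-1}\log(2\kappa/\epsilon)\big).$$

**Proof:** Whatever $\hat M$ is, the nonlinear term in the control is bounded by $Rb$. Stability follows from (5). The count of steps and operations follows from $p\le(nL+1)^k$.

Below, $P$ denotes a quantity bounded by an absolute power of $pm\kappa\tau/\delta$. It may change from line to line and does not depend on $N$. Since $L\ge k$, we have $2^k\le p$ and $nL+k\le p$. Thus $2^k,n,L,R\le P$. We need three intermediate results.

**Lemma 2.** *With probability at least $1-\delta/2$, step 1 ends with $\|\hat M-M\|\le PN^{-9}$ and with a state of norm at most $P$.*

From now on we condition on such an outcome of step 1.

**Lemma 3.** *Let $|x_0|\le P$. Let $v_t=0$ for $t<L$, and $v_t=\Theta(t)\hat\phi_t+e_t$ for $t\ge L$, where the possibly random matrices $\Theta(t)$ satisfy $|\Theta(t)|\le R$, and $0\le\sigma\le1$. Then $\|z_t\|_8\le P$ for all $t$, and for $t\ge L$,*

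$$\|\phi(s_t)\|_8\le P,\qquad\|\hat\phi_t-\phi(s_t)\|_8\le PN^{-3}.$$

Let $I_i$ be the $i$th estimation interval, and let $\mathcal F_i$ be generated by all noise and exploration before it. Let $z_t^\Theta$ be the trajectory on $I_i$ that starts from the actual state and uses the actual $w_t$ and $e_t$, but applies $v_t=\Theta\phi(s_t)+e_t$. Define

$$J_i(\Theta)=\mathbb E\Big[\frac1N\sum_{t\in I_i}c(z_t^\Theta)\,\Big|\,\mathcal F_i\Big].$$

This function is convex, because $z_t^\Theta$ is affine in $\Theta$.

**Lemma 4.** *The function $J_i$ is differentiable, and*

$$\|\hat\Gamma_i\|_2\le PN^2,\qquad\big\|\mathbb E[\hat\Gamma_i\mid\mathcal F_i]-\nabla J_i(\Theta_i)\big\|_2\le P/N.$$

*For every $\mathcal F_i$-measurable $\Theta$ with $|\Theta|\le R$, we also have $|\mathbb EJ_i(\Theta)-\mathbb EJ(\Theta)|\le P/N$.*

Let $\Theta^*$ minimize $J(\Theta)$ over $|\Theta|\le R$. By Lemma 4 and the convexity of $J_i$,

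$$\mathbb EJ(\Theta_i)-J(\Theta^*)\le\mathbb E\langle\hat\Gamma_i,\Theta_i-\Theta^*\rangle+P/N.\tag{13}$$

We now use the standard argument for projected stochastic approximation [11]. Projection does not increase the distance to $\Theta^*$, so

$$|\Theta_{i+1}-\Theta^*|^2\le|\Theta_i-\Theta^*|^2-2\alpha\langle\hat\Gamma_i,\Theta_i-\Theta^*\rangle+\alpha^2|\hat\Gamma_i|^2.$$

Sum over $i$, take expectations, and use (13) and the convexity of $J$:

$$\mathbb EJ(\bar\Theta)-J(\Theta^*)\le\frac{R^2}{2\alpha K}+\alpha PN^4+\frac PN\le\frac PN.$$

The random variable $J(\bar\Theta)-J(\Theta^*)$ is nonnegative. By Markov's inequality it is at most $P/N$ with probability at least $1-\delta/2$.

Finally, fix $\bar\Theta$ and apply Lemma 3 with $\sigma=0$ to a fresh run of $\hat\pi$. By (5), its trajectory stays within $PN^{-3}$, in $L^2$, of the trajectory of (7) with $\Theta=\bar\Theta$. By (6), $J(\hat\pi)\le J(\bar\Theta)+PN^{-3}$. With Theorem 1, this gives

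$$J(\hat\pi)\le(1+\epsilon)J^*+P/N$$

with probability at least $1-\delta$. For $C$ large enough, $P/N\le\epsilon/\kappa\le\epsilon J^*$ by (4). $\blacksquare$

The algorithm can be repeated along one trajectory with $\epsilon=1/j$ and $\delta=1/j^2$, for $j=2,3,\dots$. Between runs, apply $U_0$ until $|x_t|\le2\tau^2\sqrt n$, which happens almost surely by ergodicity. The Borel–Cantelli lemma then shows that the costs of the returned controllers converge to $J^*$ almost surely.

## 6 A Limit on All Adaptive Methods

The exponent in Theorem 2 grows like $1/\epsilon$, up to a logarithm. We now show that this growth is unavoidable. A *learning method* is any rule, possibly randomized, that operates the system for $T$ steps, observes states and costs exactly, and then returns a policy. The returned policy sees no further costs. Computation is unrestricted.

**Theorem 3: (Lower bound).** *There are absolute constants $\epsilon_0,a_1,C_1>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $m=n\ge C_1\epsilon^{-2}$. Take the known system $A=B=0$, with $U_0=0$ and $\tau=2$. Suppose a learning method returns a policy with $J(\pi)\le(1+\epsilon)J^*$, with probability at least $1/2$, for every smooth cost that satisfies (3) with $\kappa=3$ and has $\frac12I\le\nabla^2c\le6I$. Then*

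$$T\ge n^{\,a_1/(\epsilon\log(1/\epsilon))}.$$

**Proof:** We perturb a quadratic cost by a Gaussian random field. The use of a Gaussian prior follows average-case complexity theory [16], and Lemma 6 is related to the polynomial barrier for kernel methods found by Ghorbani et al. [6].

Let $j\ge5$ be an integer, to be chosen below, and put $\ell=8j$. Let $\psi$ be the smooth centered Gaussian field on $\mathbb R^n$ with covariance $\exp(-|y-\tilde y|^2/2)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define

$$h(u)=a\,\chi\big(|u|/\sqrt n\big)\,\psi\big(u\sqrt{\ell/n}\big),\qquad a=\frac{a_0\sqrt n}{\ell\sqrt{\log\ell}},$$

$$c(x,u)=n+|x|^2+|u-x|^2+h(u).$$

**Lemma 5.** *For a small enough absolute constant $a_0\in(0,1]$, the event $\mathcal G$ that $|h|\le n$ and $\|\nabla^2h\|\le1/10$ everywhere has probability at least $0.9$.*

The quadratic form $|x|^2+|u-x|^2$ has eigenvalues $(3\pm\sqrt5)/2$. So on $\mathcal G$ the cost belongs to the class in the theorem.

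Let $\mathcal H$ be the space of square integrable vector fields on the ball $|x|\le2\sqrt n$, under standard Gaussian measure. The restriction $g$ of $\nabla h$ to this ball is a centered Gaussian element of $\mathcal H$. Let $\Sigma$ be its covariance operator and put $S=\operatorname{trace}\Sigma$.

**Lemma 6.** *We have $S\ge\frac34a^2\ell$. If $\sqrt n\ge11200j$, then every operator $D$ with $0\le D\le\Sigma$ and rank at most $n^{j/2}$ has $\operatorname{trace}D\le S/100$.*

Let $j$ be the largest integer with $\ell\log\ell<a_0^2/(64\epsilon)$. For small $\epsilon_0$ and $a_1$, we have $5\le j\le1/\epsilon$ and $j\ge2a_1/(\epsilon\log(1/\epsilon))$. Take $C_1=11200^2$, so that Lemma 6 applies. The choice of $j$ gives

$$3\epsilon n<S/16.\tag{14}$$

Suppose, for a contradiction, that $T\le n^{j/2}$.

We first show that $g$ cannot be estimated. The method learns about $h$ only through its values at $T$ adaptively chosen points. Condition on the noise, the method's randomization, and these values, one value at a time. Then $g$ is Gaussian with covariance $\Sigma-D$, where $0\le D\le\Sigma$ and $D$ has rank at most $T$.

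Lemma 6 gives $\operatorname{trace}(\Sigma-D)\ge0.99S$. Applied with rank one, it also gives $\|\Sigma\|\le S/100$. The squared distance from $g$ to its conditional mean therefore has conditional mean at least $0.99S$ and conditional variance at most $2\|\Sigma\|S\le S^2/50$.

Anderson's inequality [3] says that a Gaussian measure gives a ball the most mass when the ball is centered at the mean. Combining it with Chebyshev's inequality, every estimate $\tilde g$ computed from the data satisfies

$$\Pr\big(\|\tilde g-g\|_{\mathcal H}^2\le S/2\big)\le\frac{1}{50\,(0.49)^2}<0.09.\tag{15}$$

Chebyshev's inequality also gives $\Pr(\|g\|_{\mathcal H}^2>2S)\le0.02$.

We next show that a good policy provides an estimate of $g$. Assume $\mathcal G$. The states $x_t=w_{t-1}$ do not depend on the controls, so

$$J^*=\mathbb E\min_uc(x,u)\le\mathbb E\,c(x,x)\le3n.$$

For $x$ in the ball and any $d$, Taylor's theorem gives

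$$0.95|d|^2+g(x)'d\le c(x,x+d)-c(x,x)\le1.05|d|^2+g(x)'d.$$

The minimum of the right side over $d$ is $-|g(x)|^2/4.2$. Completing the square on the left, and using $1/3.8-1/4.2<1/32$, we obtain

$$c(x,x+d)-\min_uc(x,u)\ge\tfrac14|1.9\,d+g(x)|^2-\tfrac1{32}|g(x)|^2.\tag{16}$$

Outside the ball, the left side of (16) is still nonnegative.

For the returned policy $\pi$ and $H\ge1$, define

$$\tilde g_H(x)=-\frac{1.9}{H}\sum_{t=1}^H\mathbb E_\pi[u_t-x_t\mid x_t=x].$$

Set $\tilde g_H=0$ if the controls are not square integrable; in that case $J(\pi)=\infty$ on $\mathcal G$. The field $\tilde g_H$ depends only on $\pi$, so it is computed from the data. By (16) and Jensen's inequality,

$$J(\pi)-J^*\ge\tfrac14\limsup_{H\to\infty}\|\tilde g_H-g\|_{\mathcal H}^2-\tfrac1{32}\|g\|_{\mathcal H}^2.$$

If the method succeeds and $\|g\|_{\mathcal H}^2\le2S$, then (14) forces $\|\tilde g_H-g\|_{\mathcal H}^2\le S/2$ for all large $H$. By (15) and Fatou's lemma, this last event has probability at most $0.09$.

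So $\mathcal G$ and success occur together with probability at most $0.11$. By Lemma 5 and the hypothesis, they occur together with probability at least $0.45$. This contradiction shows that $T>n^{j/2}$. $\blacksquare$

## 7 Conclusions

For linear systems with Gaussian noise and convex costs satisfying (3), adaptive policy iteration can approach the optimal cost over all controllers even though its basis functions cannot represent the Q-function. For fixed $\kappa\ge3$ and $\tau$, with $m=n$, small $\epsilon$ and large $n$, the number of steps needed lies between

$$n^{\Omega(\epsilon^{-1}/\log\epsilon^{-1})}\qquad\text{and}\qquad n^{O(\epsilon^{-1}\log\epsilon^{-1})}.$$

Thus there is no exponential dependence on dimension at fixed accuracy, while no method is polynomial in the dimension and $1/\epsilon$ together.

These results address the question in [4] for nonquadratic costs and nonlinear controllers. They do not cover nonlinear systems. The algorithm is also less direct than the one in [4], since it estimates $A$ and $B$ to reconstruct the noise. It uses multi-step costs in place of the one-step Bellman equation, and its constants are too large for practical use. Whether one-step Q-learning on the state alone can achieve the same bounds remains open.

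## A Proof of Lemma 1

Let $\pi$ have finite cost, and define

$$f^{(t)}(\omega)=\mathbb E[z_t\mid w_{t-1}=\omega_1,\dots,w_0=\omega_t].$$

By causality and (1), $(f^{(t+1)})^x=M(f^{(t)})^-+\omega_1$. Since $x_0=0$, the average $\bar f_T=T^{-1}\sum_{t<T}f^{(t)}$ satisfies

$$M\bar f_T^{\,-}+\omega_1-\bar f_T^{\,x}=(f^{(T)})^x/T.$$

The right side tends to zero in $L^2$, because $\|f^{(T)}\|_2^2\le\kappa\,\mathbb Ec_T=O(T)$.

By Jensen's inequality, $\limsup_T\mathbb E\,c(\bar f_T)\le J(\pi)$. By (3) the sequence $\bar f_T$ is bounded in $L^2$. It therefore has a weak limit point, and this limit is feasible.

The functional $f\mapsto\mathbb E\,c(f)$ is convex, and it is continuous on $L^2$ by (6). Hence it is weakly lower semicontinuous, and the limit point has cost at most $J(\pi)$. The functional is also coercive, so it attains its minimum on the closed affine set of feasible functions. That minimum is at most $J(\pi)$ for every $\pi$. $\blacksquare$

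## B Proof of Lemma 2

By (5), $\|z_t\|_4\le P$ throughout step 1. For $t\ge1$ write

$$z_t=y_t+\zeta_t,\qquad y_t=\Lambda Mz_{t-1},\qquad\zeta_t=[w_{t-1},\,U_0w_{t-1}+v_t].$$

The vector $\zeta_t$ is independent of $z_0,\dots,z_{t-1}$, and its covariance is at least $(2\tau)^{-2}I$. Dropping the term $y_ty_t'\ge0$ gives

$$\sum_{t=1}^{T_0}z_tz_t'\ge\frac{T_0}{4\tau^2}I+\sum_{t=1}^{T_0}\big(\zeta_t\zeta_t'-\mathbb E\zeta_t\zeta_t'+y_t\zeta_t'+\zeta_ty_t'\big).$$

The last sum and $\sum_tw_tz_t'$ are both sums of martingale differences whose $L^2$ norms are at most $P$. By Chebyshev's inequality, with probability at least $1-\delta/2$ both sums have norm at most $P\sqrt{T_0}$ and the final state has norm at most $P$.

For $C$ large enough, it follows that $\sum_tz_tz_t'\ge T_0I/(8\tau^2)$. Therefore

$$\|\hat M-M\|=\Big\|\Big(\sum_tw_tz_t'\Big)\Big(\sum_tz_tz_t'\Big)^{-1}\Big\|\le\frac P{\sqrt{T_0}}=PN^{-9}.\qquad\blacksquare$$

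## C Proof of Lemma 3

Gaussian hypercontractivity [3] gives $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$ and every real polynomial $f$ of degree at most $k$. Applying it to each entry of $\phi$ with $q=16$ yields

$$\big\||\phi(s_t)|^2\big\|_8\le15^kp\le P.$$

This bounds $\|\phi(s_t)\|_8$. Since $|\Pi_b\phi-\phi|\le|\phi|^2/b$, it also gives

$$\|\Pi_b\phi(s_t)-\phi(s_t)\|_8\le P/b.\tag{17}$$

Next we show that $\Pi_b\phi$ is globally Lipschitz. The normalized Hermite polynomials in one variable satisfy $\frac{d}{dx}H_j=\sqrt j\,H_{j-1}$. Index the entries of $\phi$ by multi-indices $\mu$. The Jacobian $\partial\phi$ then satisfies

$$|\partial\phi(s)|^2=\sum_{\deg\mu<k}(\deg\mu+nL)\,\phi_\mu(s)^2\le p\,|\phi(s)|^2.$$

The local Lipschitz constant of $\Pi_b$ at $\phi$ is at most $\min(1,b/|\phi|)$. So $\Pi_b\phi$ has Lipschitz constant at most $b\sqrt p$.

Because $|\Theta(t)\hat\phi_t|\le Rb$, inequality (5) gives the preliminary bound $\|z_t\|_8\le Pb$. Since $\hat w_t-w_t=(M-\hat M)z_t$, we get $\|\hat s_t-s_t\|_8\le PbN^{-9}$. Together with (17),

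$$\|\hat\phi_t-\phi(s_t)\|_8\le P\,(b^2N^{-9}+b^{-1})\le PN^{-3}.$$

Hence $\|\hat\phi_t\|_8\le P$, and a second use of (5) gives $\|z_t\|_8\le P$. $\blacksquare$

## D Proof of Lemma 4

Condition on $\mathcal F_i$ and on all the $w_t$. The inputs $v_t$ that generate $z^\Theta$ are then independent $\mathcal N(\Theta\phi(s_t),\sigma^2I)$ vectors, and the costs depend on $\Theta$ only through these inputs. The gradient of their log density is $\sigma^{-2}\sum_te_t\phi(s_t)'$. Polynomial growth allows us to differentiate under the expectation. A cost incurred before time $t$ is independent of $e_t$, so its product with $e_t$ has mean zero. Hence

$$\nabla J_i(\Theta_i)=\mathbb E[\Gamma_i\mid\mathcal F_i],$$

where $\Gamma_i$ is given by (11) with $c(z_t^{\Theta_i})$ in place of $c_t$ and $\phi(s_t)$ in place of $\hat\phi_t$.

By Lemma 3 and (5), $\|z_t-z_t^{\Theta_i}\|_8\le PN^{-3}$. By (3) and (6), it follows that

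$$\|c_t\|_4\le P,\qquad\|c_t-c(z_t^{\Theta_i})\|_4\le PN^{-3}.$$

The sum in (11) consists of at most $N^2$ products $c_{t'}e_t\hat\phi_t'$, and $\|e_t\|_8\le P\sigma$. Hölder's inequality with exponents $4,8,8$ gives

$$\|\hat\Gamma_i\|_2\le\frac{PN}\sigma=PN^2,\qquad\|\hat\Gamma_i-\Gamma_i\|_2\le\frac{PN}\sigma\,N^{-3}=\frac PN.$$

This proves the first two bounds.

For the last bound, let $\tilde z$ be the stationary trajectory of (7), driven by the actual noise from the start of $I_i$ onward and by an independent copy of the noise before that. Then $\mathbb E[c(\tilde z_t)\mid\mathcal F_i]=J(\Theta)$.

At the start of $I_i$, the states of $z^\Theta$ and $\tilde z$ have $L^2$ norms at most $P$. Their inputs differ by $e_t$ and, during the first $L$ steps only, by a further term of $L^2$ norm at most $P$. The summed form of (5) gives

$$\sum_{t\in I_i}\|z_t^\Theta-\tilde z_t\|_2\le P(1+N\sigma)\le P.$$

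Both trajectories have $L^2$ norms at most $P$. Applying (6) in both directions and dividing by $N$ gives $|\mathbb EJ_i(\Theta)-\mathbb EJ(\Theta)|\le P/N$. $\blacksquare$
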